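# An Observer and a Window Suffice: Long-Run Pre-Opacity of Stochastic Discrete-Event Systems Is Approximable in Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-opacity asks whether an eavesdropper can be certain, $K$ steps in advance, that a secret state will be visited. We measure how much of this intention leaks in a finite stochastic discrete-event system that keeps producing observations. No ergodicity, positivity or filter-stability condition is imposed. We prove that the Bayesian intruder's belief is determined by its first $2m$ observations, its last $m$ observations and finitely many ordinary set-valued state estimates, up to a mean error that is exponentially small in $m$, uniformly in time. Consequently, the law of the belief approaches a periodic sequence exponentially fast. For rational data and a continuous piecewise-linear loss, the long-run leakage for instant and for trajectory pre-opacity can be computed to any precision in polynomial space. Approximating it within any constant below $1/2$ is NP-hard, and comparing it exactly with a threshold is undecidable. The method also gives two results on arbitrary finite hidden Markov models. The conditional entropies of the stationary output converge exponentially fast, and stability of the filter on the recurrent states is decidable in polynomial time.

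**Index Terms.** Discrete-Event Systems, Opacity, Prediction, Hidden Markov Models.

## I. Introduction

Opacity expresses that an observer who knows the model of a discrete-event system (DES) cannot deduce a secret from the events it sees; see [1] for an overview. Yang and Yin [2] introduced *pre-opacity*, in which the secret lies in the future. Their instant version forbids the intruder from naming an instant, at least $K$ steps ahead, at which the state is surely secret. Their trajectory version forbids it from knowing that such a visit is inevitable. Both are verified on the observer automaton, and a finite-horizon version can be enforced by supervisory control [3].

These notions treat an intruder who is right 99% of the time as harmless. Probabilistic measures exist for secrets about the present and the past [4], [5], and [2] closes by asking for a quantitative stochastic version of pre-opacity. Once the intruder's *confidence* is defined as a conditional probability, there are two natural ways to assess a system.

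- *Worst case:* take the largest confidence over all observations, however unlikely. Known results on probabilistic automata imply that this number cannot be approximated by any algorithm (Proposition 1).
- *Long run:* average a loss function of the confidence over the operation of the system. This covers the mean confidence and a smoothed frequency of confident predictions.

The second quantity depends on the long-run law of the belief, whose study goes back to Blackwell [6]. The difficulty is that the belief need not forget its past [7]. For example, consider a robot with two lanes, where the intruder sees only whether it stays or switches. An intruder who knows the initial lane knows the lane forever, although no window of recent observations says anything about it. Here the unforgotten information is just the state of the observer automaton.

In this paper we show that this example is typical. For a known recurrent initial state, *the observer holds all the information that the belief does not forget*. Our only standing assumption is that the finite system produces infinitely many observations almost surely. The algorithmic statements concern rational data.

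1. From a recurrent initial state, the belief is close to the stationary belief computed from the last $m$ observations, restricted to the observer's estimate and renormalized. The mean error is at most $C2^{-m/N}$ at all times $k\ge m$, where $C$ and $N$ are at most exponential in a polynomial of the size of the system. A mixture of such terms handles any initial distribution (Theorem 1).
2. The law of the belief approaches a periodic sequence exponentially fast (Theorem 2). For continuous piecewise-linear losses, the long-run leakage can be approximated in polynomial space, with the precision given in binary (Theorem 3).
3. Approximation within any constant below $1/2$ is NP-hard, and exact comparison with a threshold is undecidable (Theorem 4).
4. Whether the belief forgets its prior on the recurrent states is decidable in polynomial time. When it does, it forgets exponentially fast (Theorem 5).

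Exponential forgetting, and exponential convergence of conditional entropies, were known under positivity, primitivity or path-mergeability hypotheses [8]–[10]. Chigansky and van Handel [11] solved Blackwell's problem on the uniqueness of the invariant law of the belief. They showed that uniqueness is equivalent to filter stability, and to the Kochman–Reeds condition [12] on the closure of an infinite set of matrix products. Theorem 5 replaces this condition by linear programs.

On the algorithmic side, finite memory is nearly optimal for long-run partially observed decision processes [13], but their values cannot be approximated in general [14]. Chen and Kiefer [15] showed that the total variation distance of labelled Markov chains can be approximated. Time reversal turns this into computability for some stationary instances of our problem, without a complexity bound. Kiefer [16] obtained a polynomial-space bound for chains that generate finite words. To our knowledge, the unconditional exponential rate, the role of the observer, the algorithm for arbitrary priors and the polynomial-time stability test are new.

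Several ideas come from elsewhere. The two monotone quantities in Lemma 1 go back to Kunita [17]. Upgrading convergence to exponential convergence through a submultiplicative sum of exterior squares is the device of Benoist, Fraas, Pautrat and Pellegrini [18], who used it for quantum trajectories under a purification hypothesis. We apply it to a subspace on which no hypothesis is needed. Floating-point simulation in polynomial space follows [16], and our linear programs resemble the distance-one test of [15].

Section II fixes the model, and Section III defines leakage. Section IV proves the structure theorem. Section V gives the algorithm and the lower bounds. Section VI treats dependence on the prior, and Section VII concludes.

## II. Preliminaries

### A. System Model

A *stochastic DES* is a tuple $G=(X,E,(Q_\sigma)_{\sigma\in E},\mu)$. Here $X$ is a set of $n$ states, $E$ is a finite set of events and $\mu$ is the initial distribution. The entry $Q_\sigma(x,y)\ge0$ is the probability that event $\sigma$ occurs at $x$ and leads to $y$, and $Q=\sum_\sigma Q_\sigma$ is stochastic. When the probabilities are rational, $s$ denotes the bit size of $G$.

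Distributions are row vectors, $e_x$ is the unit row vector at $x$, and $\mathbf 1$ is the all-ones column. For vectors and matrices, $\|\cdot\|$ is the sum of the absolute values of the entries. The vector $a|_q$ agrees with $a$ on $q\subseteq X$ and is zero elsewhere, and $a\circ b$ is the entrywise product. For nonzero $a\ge0$ we write $\langle a\rangle=a/\|a\|$.

### B. Intruder Model and Pre-Opacity

The events are partitioned into observable events $E_o$ and unobservable events $E_{uo}$. The intruder knows $G$ and sees the events in $E_o$. We assume throughout that *an observable event can be reached from every state*. Unobservable cycles are allowed. For $\sigma\in E_o$ let
$$M_\sigma=\Big(I-\sum_{\tau\in E_{uo}}Q_\tau\Big)^{-1}Q_\sigma,\qquad M=\sum_{\sigma\in E_o}M_\sigma,\qquad M_{\sigma_1\cdots\sigma_k}=M_{\sigma_1}\cdots M_{\sigma_k}.$$
The matrix $M$ is stochastic. Every hidden Markov model with finitely many states and outputs arises in this way. Words below are over $E_o$.

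Let $Y_k$ be the $k$th observed event and $X_k$ the state immediately after it. The word $\alpha=Y_1\cdots Y_k$ has probability $\|\mu M_\alpha\|$, and the intruder's *belief* about $X_k$ is
$$\beta_k=\langle\mu M_\alpha\rangle .$$
Its support is the state estimate of [2]. The estimate from a single initial state is
$$\hat{\mathcal E}_x(\alpha)=\operatorname{supp}(e_xM_\alpha),$$
which the observer automaton computes. We write $\mathbb E_\mu$ and $\mathbb E_x$ when the initial distribution, and hence the intruder's prior, is $\mu$ or $e_x$.

Let $X_S\subseteq X$ be the secret states. Following [2], $G$ fails to be *$K$-step instant pre-opaque* if, for some estimate and some $t\ge K$, all paths of $t$ events from the estimate end in $X_S$. It fails to be *$K$-step trajectory pre-opaque* if, for some estimate and some $t\ge K$, all such paths visit $X_S$ between steps $K$ and $t$.

Let $X_R$ be the set of recurrent states of $M$. No $M_\sigma$ leads out of $X_R$. Let $\pi$ be the average of the stationary distributions of the recurrent classes, and put $\kappa=\min_{x\in X_R}\pi(x)>0$. We use the convention $\langle0\rangle=\pi$. For rational $G$, the $M_\sigma$ and $\pi$ have bit size polynomial in $s$.

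## III. Notions of Quantitative Pre-Opacity

### A. Definitions of Confidence and Leakage

**Definition 1 (Confidence).** Start $G$ from a distribution $\beta$, and let $x_t$ be the state after $t$ events, observable or not. The *$K$-step instant* and *trajectory confidences* are
$$c^{\rm ins}_K(\beta)=\sup_{t\ge K}\Pr[x_t\in X_S],\qquad c^{\rm traj}_K(\beta)=\sup_{t\ge K}\Pr[\,x_j\in X_S\text{ for some }K\le j\le t\,].$$

Thus $G$ violates either notion of [2] exactly when, at some reachable belief, the corresponding supremum equals $1$ and is attained. We write $c$ for either confidence. It is a supremum of linear forms with coefficients in $[0,1]$, so it is 1-Lipschitz.

**Definition 2 (Long-Run Leakage).** A *loss* is a continuous piecewise-linear function $\varphi:[0,1]\to[0,1]$ with rational breakpoints and values. The *long-run leakage* of $G$ is
$$L=\lim_{T\to\infty}\frac1T\sum_{k<T}\mathbb E_\mu\,\varphi(c(\beta_k)).$$

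Theorem 2 will show that the limit exists. The loss $\varphi(z)=z$ gives the mean confidence. A ramp rising from $0$ at $\theta$ to $1$ at $\theta'$ gives a number between the frequencies with which the confidence exceeds $\theta'$ and $\theta$.

**Example 1.** The two-lane robot has $X=\{0,1\}$ and $X_S=\{1\}$. Event $a$ keeps the state and has probability $3/4$, event $b$ switches it, and both are observable. The system is 1-step instant pre-opaque, with $c_1^{\rm ins}(e_1)=3/4$ and $c_1^{\rm ins}(e_0)=1/2$. For $\varphi(z)=z$, the leakage is $5/8$ if the initial state is known and $1/2$ if it is uniform. So the prior matters forever, even though $M$ is positive.

### B. The Worst Case Cannot Be Evaluated

The next fact explains why we average. It is a routine consequence of known results, in the spirit of [4].

**Proposition 1.** *Fix $\varepsilon<1/2$. No algorithm approximates the supremum of $c$ over the reachable beliefs of a rational $G$ within $\varepsilon$.*

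*Proof.* By [14], for any fixed $\delta>0$ no algorithm separates probabilistic automata that accept some word with probability above $1-\delta$ from those that accept every word with probability at most $\delta$.

Given such an automaton, let $G$ do the following at each step. With probability $1/2$ it emits a uniformly random letter and updates the automaton's state. Otherwise it enters one of two absorbing states and emits $\#$ forever. The absorbing state is secret if the automaton's state was accepting, and no other state is secret.

After $w\#$, either confidence equals the acceptance probability of $w$. Before $\#$, it is an average of acceptance probabilities. So its supremum is the supremum of the acceptance probabilities. ∎

## IV. The Structure of the Intruder's Belief

### A. Pairs of Vectors That Always Align

In this subsection all vectors and matrices are restricted to $X_R$. To treat both directions of time at once, let $(A_\sigma,\mathbf l,\mathbf r)$ be either the *forward family* $(M_\sigma,\pi,\mathbf 1)$ or the *backward family* $(M_\sigma^{\top},\mathbf 1^{\top},\pi^{\top})$. In both cases $\mathbf l$ and $\mathbf r$ are left and right fixed vectors of $\sum_\sigma A_\sigma$, their entries lie in $[\kappa,1]$, and $\mathbf l\mathbf r=1$. Hence
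$$\sum_{|w|=k}\|aA_w\|\le a\mathbf r/\kappa\qquad(a\ge0).\tag{1}$$

For vectors $a,b$, let $a\wedge b$ be the matrix with entries $a(x)b(y)-a(y)b(x)$. For $a,b\ge0$, its row sums form the vector $\|b\|a-\|a\|b$. Since also $\|\langle a\rangle-\langle b\rangle\|\le2$, we obtain
$$\sqrt{\|a\|\,\|b\|}\;\|\langle a\rangle-\langle b\rangle\|\le\sqrt{2\|a\wedge b\|}.\tag{2}$$

For an antisymmetric matrix $\xi$ define
$$D_k(\xi)=\sum_{|w|=k}\|A_w^{\top}\xi A_w\|^{1/2}.$$
As $A_w^\top(a\wedge b)A_w=aA_w\wedge bA_w$, the number $D_k(a\wedge b)$ measures how far the images of $a$ and $b$ are from being proportional. The function $D_k$ is subadditive and satisfies $D_k(t\xi)=|t|^{1/2}D_k(\xi)$. Moreover,
$$D_{j+k}(\xi)=\sum_{|v|=j}D_k(A_v^\top\xi A_v),\qquad D_k(\xi)\le\frac n\kappa\|\xi\|^{1/2}.\tag{3}$$
The inequality follows from (1) and $\|A_w^\top\xi A_w\|\le\|\xi\|\big(\sum_x\|e_xA_w\|\big)^2$.

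Call $x$ and $y$ *siblings* for the family if some row of some $A_u$ is positive at both. Put
$$R=\operatorname{span}\{\mathbf lA_u:u\in E_o^*\},\qquad V=\operatorname{span}\big(\{e_x\wedge e_y:x,y\text{ siblings}\}\cup\{a\wedge b:a,b\in R\}\big).$$

**Lemma 1.** *There is an integer $N$ such that, for both families, all $\xi\in V$ and all $k$,*
$$D_k(\xi)\le\delta_k\|\xi\|^{1/2},\qquad\text{where }\delta_k=\frac n\kappa\,2^{-\lfloor k/N\rfloor}.$$
*For rational $G$ one can take $N=2^{{\rm poly}(s)}$.*

*Proof.* **Step 1: generators.** The space $R$ is invariant under every $A_\sigma$, and successors of siblings under a common event are siblings. So $V$ is invariant under $\xi\mapsto A_\sigma^\top\xi A_\sigma$.

We claim that $V$ is spanned by the matrices $a\wedge b$ for the following *generating pairs*, in which $|u|=|v|=n^2$:
$$(a,b)=\big(\mathbf l(z)A_u(z,x)e_x,\ \mathbf l(z)A_u(z,y)e_y\big),\ x\ne y,\qquad\text{and}\qquad(a,b)=(\mathbf lA_u,\mathbf lA_v),\ u\ne v.$$
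A shortest path in the graph of state pairs shows that siblings have a witness $u$ of length at most $n^2$. It can be extended on the left to length exactly $n^2$, because $\mathbf l>0$ is fixed and so every state has a predecessor.

Next, the spaces $R_j=\operatorname{span}\{\mathbf lA_u:|u|=j\}$ increase with $j$, since $\mathbf lA_u=\sum_\sigma\mathbf lA_{\sigma u}$. Also $R_{j+1}=\sum_\sigma R_jA_\sigma$, so they are constant from the first repetition on. Thus $R=R_{n^2}$, which proves the claim. Every generating pair satisfies $a+b\le\mathbf l$.

**Step 2: one length at which all generators are small.** For a finite family of vectors, define the *defect* $\Delta\{a_i\}=\sum_i\|a_i\|_2-\|\sum_ia_i\|_2$. It is at least the defect of any two members. Let
$$F_k=\sum_{|w|=k}\Big(\sum_x\mathbf l(x)\|e_xA_w\|_2-\|\mathbf lA_w\|_2\Big).$$
The triangle inequality and (1) give $0\le F_k\le1/\kappa$. Using $\sum_{|u|=n^2}\mathbf lA_u=\mathbf l$, we get
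$$F_k-F_{k+n^2}=\sum_{|w|=k}\Big(\sum_{z,\ |u|=n^2}\Delta\{\mathbf l(z)A_u(z,x)e_xA_w\}_{x}+\Delta\{\mathbf lA_uA_w\}_{|u|=n^2}\Big).$$
Given $J\ge1$, some $k\in\{n^2,2n^2,\dots,Jn^2\}$ makes the left side at most $1/(\kappa J)$. For this $k$, every generating pair satisfies
$$\sum_{|w|=k}\Delta\{aA_w,bA_w\}\le\frac1{\kappa J}.\tag{4}$$

For any vectors $f,g$, not both zero, put $t=\|f\|_2+\|g\|_2$ and $\omega=\|f\|_2\|g\|_2-f\cdot g$. Then $\Delta\{f,g\}=2\omega/(t+\|f+g\|_2)\ge\omega/t$. The squared Frobenius norm of $f\wedge g$ is
$$2\omega\,(\|f\|_2\|g\|_2+f\cdot g)\le t^2\omega\le t^3\Delta\{f,g\}.$$
Therefore $\|f\wedge g\|^{1/2}\le\sqrt n\,t^{3/4}\Delta\{f,g\}^{1/4}$. Apply this to $f=aA_w$ and $g=bA_w$. By (1), the values of $t$ sum over $w$ to at most $1/\kappa$. Hölder's inequality and (4) now give
$$D_k(a\wedge b)\le\sqrt n\,\kappa^{-1}J^{-1/4}\quad\text{for every generating pair.}$$

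**Step 3: iteration.** Choose a basis of $V$ among the generators. It has at most $n^2$ elements. Choose $B\ge1$ such that every $\xi\in V$ has coordinates at most $B\|\xi\|$ in absolute value. With $J=\lceil16n^{10}B^2\kappa^{-4}\rceil$, subadditivity gives
$$D_k(\xi)\le n^{5/2}B^{1/2}\kappa^{-1}J^{-1/4}\|\xi\|^{1/2}\le\tfrac12\|\xi\|^{1/2}\qquad(\xi\in V).$$
By (3) and the invariance of $V$, we have $D_{jk+i}(\xi)\le(n/\kappa)2^{-j}\|\xi\|^{1/2}$ for all $i,j\ge0$. So any $N$ that is at least $Jn^2$ for both families works.

For rational $G$, the generators have polynomial bit size. Cramer's rule then gives $B\le2^{{\rm poly}(s)}$. ∎

From now on, "siblings" and $R$ refer to the forward family. Siblings for the backward family are called *mergeable*: some word can lead from both states to a common state. The backward version of $R$, written in columns, is
$$U=\operatorname{span}\{M_u\mathbf 1:u\in E_o^*\}.$$
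Mergeable states need not be siblings. The next lemma finds priors on whose support they are.

**Lemma 2.** *For every $x\in X_R$ there is a distribution $\rho\in R$ with $\rho(x)\ge\kappa$ such that any two mergeable states in its support are siblings.*

*Proof.* Let $\nu_k$ be the law of $\beta_k$ under the initial distribution $\pi$. It has mean $\pi$ and is carried by the compact set of distributions in $R$.

Suppose that $y,y'$ are mergeable but not siblings. Then the columns $f_u=M_ue_y^\top$ and $g_u=M_ue_{y'}^\top$ have disjoint supports for every $u$, so $\|f_u\wedge g_u\|=2\|f_u\|\|g_u\|$. Therefore
$$\int\sqrt{\rho(y)\rho(y')}\,d\nu_k(\rho)=\sum_{|u|=k}\sqrt{(\pi f_u)(\pi g_u)}\le\sum_{|u|=k}\|f_u\wedge g_u\|^{1/2}.$$
This tends to $0$ by Lemma 1 for the backward family.

Let $\nu$ be a weak limit point of the $\nu_k$. Then $\nu$-almost every $\rho$ lies in $R$ and has no such pair in its support. As $\nu$ has mean $\pi$, one of these $\rho$ has $\rho(x)\ge\pi(x)\ge\kappa$. ∎

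### B. An Observer and a Window

Fix $m\ge1$. For a word $w$ with $|w|\ge m$, let $w^-$ and $w^+$ be its first and its last $m$ letters. For $x\in X_R$ define
$$\gamma_x(w)=\big\langle(\pi M_{w^+})|_{\hat{\mathcal E}_x(w)}\big\rangle .$$
Intuitively, the window supplies the weights and the observer supplies the support.

For a general initial distribution $\mu$ and $k\ge2m$, write $Y_1\cdots Y_k=uw$ with $|u|=m$, and define
$$a_u=(\mu M_u)|_{X_R},\qquad\lambda=\langle a_u\circ(M_{w^-}\mathbf 1)^\top\rangle,\qquad\hat\beta_k=\sum_{x\in X_R}\lambda(x)\gamma_x(w).\tag{5}$$
Here $\lambda$ estimates the state at time $m$ from the first $2m$ observations.

**Theorem 1.** *There are constants $C,N$, independent of $\mu$, such that for every $m\ge1$ each of the following is at most $C2^{-m/N}$:*

1. *$\mathbb E_x\|\beta_k-\gamma_x(Y_1\cdots Y_k)\|$, for all $x\in X_R$ and $k\ge m$;*
2. *$\mathbb E_\pi\|\beta_k-\langle\pi M_{Y_{k-m+1}\cdots Y_k}\rangle\|$, for all $k\ge m$;*
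3. *$\mathbb E_\mu\|\beta_k-\hat\beta_k\|$, for all $\mu$ and $k\ge2m$.*

*For rational $G$ one can take $C,N=2^{{\rm poly}(s)}$.*

*Proof.* Words of probability zero are omitted from all sums.

**Part 1.** Take $\rho$ from Lemma 2. For $|w|=k$, write $f_y=e_yM_w$, $q=\hat{\mathcal E}_x(w)$ and $g=(\rho M_w)|_q$. The word $w$ has probability $\|f_x\|$, and $\|g\|\ge\kappa\|f_x\|$. We compare both $\langle f_x\rangle$ and $\gamma_x(w)$ with $\langle g\rangle$.

We have $g=\sum_y\rho(y)f_y|_q$. If the term of $y$ is nonzero, then $y$ is in the support of $\rho$ and is mergeable with $x$. By Lemma 2, it is a sibling of $x$. Also $f_x\wedge(f_y|_q)$ is the restriction of $f_x\wedge f_y$ to $q\times q$. So (2) gives
$$\|f_x\|\,\|\langle f_x\rangle-\langle g\rangle\|\le\sqrt{2/\kappa}\sum_{y\text{ sibling of }x}\|f_x\wedge f_y\|^{1/2}.$$
By Lemma 1, the sum of this over $w$ is at most $2n\kappa^{-1/2}\delta_k$.

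Now write $w=vw^+$, $p_v=\|\rho M_v\|$ and $\rho_v=\langle\rho M_v\rangle$. Then $\sum_vp_v=1$, $\rho_v\in R$ and $\rho_v\le\pi/\kappa$. Put $a=(\rho_vM_{w^+})|_q$ and $b=(\pi M_{w^+})|_q$. Thus $g=p_va$, $\gamma_x(w)=\langle b\rangle$ and $a\le b/\kappa$. It follows that
$$\|f_x\|\le\kappa^{-1}p_v\|a\|\le\kappa^{-3/2}p_v\sqrt{\|a\|\|b\|}.$$
By (2),
$$\|f_x\|\,\|\langle g\rangle-\gamma_x(w)\|\le\sqrt2\,\kappa^{-3/2}p_v\,\|\rho_vM_{w^+}\wedge\pi M_{w^+}\|^{1/2}.$$
The matrix $\rho_v\wedge\pi$ lies in $V$ and has norm at most $2$. Summing over $w^+$ and then over $v$ gives at most $2\kappa^{-3/2}\delta_m$. The total error is at most $(2n\kappa^{-1/2}+2\kappa^{-3/2})\delta_m$.

**Part 2.** Use the notation of the last paragraph with $\rho=\pi$ and $q=X_R$. The word $w$ now has probability $p_v\|a\|\le\kappa^{-1/2}p_v\sqrt{\|a\|\|b\|}$, and $\beta_k=\langle a\rangle$. The same summation gives the bound $2\kappa^{-1/2}\delta_m$.

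**Part 3.** The error equals
$$\sum_{u,w}\big\|\,\mu M_uM_w-\|\mu M_uM_w\|\hat\beta_k\,\big\|.$$
Replacing $\mu M_u$ by $a_u$ changes this by at most $2\Pr[X_m\notin X_R]$. If $p$ is the least positive entry of $M$, this probability is at most $(1-p^n)^{\lfloor m/n\rfloor}\le2\cdot2^{-mp^n/n}$.

We may now restrict to $X_R$. Put $z=a_u\circ(M_w\mathbf 1)^\top$. Then $a_uM_w=\sum_xz(x)\langle e_xM_w\rangle$ and $\|a_uM_w\|=\|z\|$, so
$$\big\|a_uM_w-\|z\|\hat\beta_k\big\|\le\sum_xz(x)\|\langle e_xM_w\rangle-\gamma_x(w)\|+\|z\|\,\|\langle z\rangle-\lambda\|.$$
Since $\sum_u\|a_u\|\le1$, the first term sums over $u,w$ to at most the bound of Part 1.

For the second term, write $w=w^-v$ and $M_v\mathbf 1=t_vh_v$, where $t_v\ge0$ and $\|h_v\|=1$. Then $h_v\in U$, $h_v\le\mathbf 1$ and $\sum_vt_v\le n$. Apply (2) to $a_u\circ(M_{w^-}h_v)^\top$ and the entrywise larger vector $a_u\circ(M_{w^-}\mathbf 1)^\top$:
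$$\|z\|\,\|\langle z\rangle-\lambda\|\le\sqrt2\,t_v\|a_u\|\,\|M_{w^-}h_v\wedge M_{w^-}\mathbf 1\|^{1/2}.$$
We have $\|h_v\wedge\mathbf 1\|\le2n$. By Lemma 1 for the backward family, the sum over $w^-$, $v$ and $u$ is at most $2n^{3/2}\delta_m$.

Enlarging $N$ to at least $n/p^n$ and collecting the constants proves the theorem. ∎

**Remark 1.** A deterministic automaton with at most $2^{n^2}(|E_o|+1)^{3m}$ states computes $\hat\beta_k$. So, for a fixed system, an intruder with ${\rm poly}(1/\varepsilon)$ states tracks the Bayesian belief within mean error $\varepsilon$ at all times $k\ge2m$.

**Example 2.** Example 1 shows that the observer cannot be dropped. An exponentially long window can also be necessary. Take two states. With probability $1-2^{-j}$ the system emits $a$ and stays. Otherwise it redraws its state uniformly and announces the result, correctly with probability $3/4$.

After the first announcement, the estimate is always $X$ and the belief is $(3/4,1/4)$ or $(1/4,3/4)$. A window with no announcement yields $(1/2,1/2)$. So for large $k$ the error in Part 1 stays bounded away from zero unless $m$ is at least of order $2^j$, although the system has size $O(j)$.

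Part 2 also removes all hypotheses from the exponential convergence results of Birch [8] and Travers [10].

**Corollary 1.** *For every stationary hidden Markov process with finitely many states and outputs, $H(Y_{m+1}\mid Y_1,\dots,Y_m)$ converges exponentially fast to the entropy rate.*

*Proof.* Delete the states of probability zero. The proofs of Lemma 1 and Part 2 apply to any positive stationary distribution $\pi$. The entropy of the next output is a $\frac12$-Hölder function of the belief. By Part 2, stationarity and Jensen's inequality, the conditional entropies given $m$ and $k\ge m$ outputs differ by $O(2^{-m/(2N)})$. Let $k\to\infty$. ∎

## V. Verification of Quantitative Pre-Opacity

### A. Existence of the Long-Run Law

**Theorem 2.** *For every $G$ there are an integer $d\ge1$, laws $\nu_0,\dots,\nu_{d-1}$ on the set of beliefs, and constants $C'$ and $\vartheta<1$ such that*
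$$\Big|\mathbb E_\mu\,g(\beta_k)-\int g\,d\nu_{k\bmod d}\Big|\le C'\vartheta^k$$
*for all $k$ and all 1-Lipschitz $g$. In particular, the leakage $L$ exists.*

*Proof.* Consider the pair formed by the current state and a tuple of estimates, one for each $x\in X_R$, each updated by the observer. This pair is a finite Markov chain. Its transition matrix $W$ does not depend on $m$. For $k\ge3m$, the vector $\hat\beta_k$ is produced by the following experiment.

- *Phase 1.* Run $2m$ observations and record $u$ and $w^-$. Start the estimates at time $m$ from the singletons.
- *Phase 2.* Run $k-3m$ steps of $W$, recording no observations.
- *Phase 3.* Run $m$ more observations, record $w^+$ and keep updating the estimates. Output (5).

As for any finite stochastic matrix, there are $d$, $C_1$ and $\vartheta_1<1$ such that every row of $W^{t+jd}-W^t$ has norm at most $C_1\vartheta_1^t$, for all $t,j\ge0$. For $k\ge4$, use $m=\lfloor k/4\rfloor$ at both times $k$ and $k+jd$. The two experiments differ only in Phase 2, so Theorem 1 gives
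$$|\mathbb E_\mu\,g(\beta_k)-\mathbb E_\mu\,g(\beta_{k+jd})|\le2C2^{-m/N}+C_1\vartheta_1^m .$$
Along each residue class modulo $d$, the laws are therefore Cauchy in the Wasserstein metric, which is complete on a compact space. Letting $j\to\infty$ gives the estimate. Finally, $\varphi\circ c$ is Lipschitz, so $L=\frac1d\sum_i\int\varphi\circ c\,d\nu_i$. ∎

### B. Verification Algorithm

We first evaluate the confidence at a single belief. This requires removing the unbounded prediction horizon.

**Lemma 3.** *Given rational $G$, $\beta$ and $\varepsilon>0$, and $K$ in binary, $c(\beta)$ can be computed within $\varepsilon$ in polynomial space.*

*Proof.* For $t$ in binary, repeated squaring approximates $Q^t$ with polynomially many bits, since each multiplication increases the error by a bounded factor. The trajectory confidence is $\beta Q^Kh$, where $h(x)$ is the probability of ever visiting $X_S$ from $x$. The vector $h$ is found by solving a linear system.

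For the instant confidence, let $p$ be the least positive entry of $Q$. From any state, a recurrent class of $Q$ is entered within $n$ steps with probability at least $p^n$. Two independent copies started in the same cyclic subclass meet within $n^2$ steps with probability at least $p^{2n^2}$. So there is an explicit $t_0$, with polynomially many bits, such that each of these events occurs within $t_0$ steps except with probability $\varepsilon/4$.

Let $j$ be a multiple of $n!$. If $x_{t_0}$ is recurrent, then $x_{t_0}$ and $x_{t_0+j}$ lie in the same cyclic subclass. Couple two continuations from these states. This shows that $\Pr[x_t\in X_S]$ and $\Pr[x_{t+j}\in X_S]$ differ by at most $\varepsilon/2$ for all $t\ge2t_0$. It therefore suffices to maximize over $K\le t\le K+2t_0+n!$, reusing space. ∎

**Theorem 3.** *Given a rational $G$, a loss $\varphi$, and $K$ and $\varepsilon>0$ in binary, the long-run instant or trajectory leakage can be computed within $\varepsilon$ in polynomial space. For fixed $G$, $K$ and $\varphi$, it can be computed in time polynomial in $1/\varepsilon$.*

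*Proof.* Below, "polynomial" refers to the length of the whole input.

**Step 1: choose the window.** Let $\Lambda\ge1$ bound the slopes of $\varphi$. Choose $m$ with $\Lambda C2^{-m/N}\le\varepsilon/4$. By Theorem 1, $m$ has polynomially many bits. In the experiment of Theorem 2, replace Phase 2 by one step of
$$\Pi=\lim_{T\to\infty}\frac1T\sum_{t<T}W^t=\lim_{z\downarrow0}z\big((1+z)I-W\big)^{-1}.$$
The expectation of $\varphi\circ c$ at the output of this experiment is the Cesàro limit of $\mathbb E_\mu\varphi(c(\hat\beta_k))$. By Theorem 1, it is within $\varepsilon/4$ of $L$.

**Step 2: compress the words.** The words $u,w^-,w^+$ may be exponentially long. However, (5) needs only the estimates and the matrices $M_u,M_{w^-},M_{w^+}$. We maintain these matrices letter by letter in floating point, with $b$-bit mantissas. Their nonzero entries lie between $2^{-m\,{\rm poly}(s)}$ and $1$, so the exponents have polynomially many bits.

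Only sums, products and quotients of nonnegative numbers occur. Hence zeros are exact, and each nonzero entry of (5) is obtained within a factor $(1+2^{1-b})^{m\,{\rm poly}(n)}$. A polynomial $b$ makes the resulting error in $\varphi\circ c$ at most $\varepsilon/4$, including a final rounding to a rational distribution of polynomial size. Lemma 3 then evaluates $\varphi\circ c$ within $\varepsilon/4$, as a binary fraction.

**Step 3: compute the expectation.** A configuration of the compressed experiment consists of a counter, a state, the estimates and three floating-point matrices. It has polynomially many bits. The expected output is a product of an initial vector, $3m$ transition matrices, the matrix induced by $\Pi$, and an output vector. These have exponential dimension. The entries of $W$, and of all factors other than $\Pi$, are computable in polynomial space.

By Cramer's rule, the entries of $\Pi$ are obtained from the lowest-order coefficients of determinants of matrices that are linear in $z$. Such determinants, iterated matrix products and rational arithmetic have logspace-uniform circuits of polynomial size and polylogarithmic depth [19]. They can therefore be computed in polylogarithmic space [20]. On an input of exponential length whose bits are computable in polynomial space, this is polynomial space. We output the result within $\varepsilon/4$.

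For fixed $G$, $K$ and $\varphi$, we have $m=O(\log(1/\varepsilon))$, the matrix $\Pi$ is fixed, and Lemma 3 examines $O(\log(1/\varepsilon))$ horizons. Enumerating all triples $(u,w^-,w^+)$ then takes time polynomial in $1/\varepsilon$. ∎

### C. The Complexity of Long-Run Leakage

Kiefer [16] proved that approximating the total variation distance of labelled Markov chains is #P-hard when the precision is given in binary. We show hardness at constant precision.

**Theorem 4.** *Fix $K$, either confidence, and the loss $\varphi(z)=|2z-1|$.*

1. *For every fixed rational $0<\varepsilon<1/2$, it is NP-hard to distinguish $L\le\varepsilon$ from $L\ge1-\varepsilon$.*
2. *It is undecidable whether $L$ exceeds a given rational number.*

*Proof.* Consider a system that draws a hidden fair bit $H$ and generates a finite word with law $P_H$. It then enters an absorbing state that emits $\#$ forever. This state is secret if $H=1$, and no other state is secret. Either confidence equals the posterior probability of $H=1$. Hence
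$$L=\tfrac12\sum_w|P_1(w)-P_0(w)|,$$
the total variation distance. By [16], it is undecidable whether this distance exceeds a given rational for labelled Markov chains that generate finite words. This proves Part 2.

For Part 1, take a CNF formula with $n_v$ variables and $n_c$ clauses. Put
$$\delta=\frac{\varepsilon^3\,2^{-n_v}}{2n_c},\qquad\eta=\varepsilon\,\delta\,2^{-n_v}.$$
The word is generated in rounds. In each round the system secretly picks a uniformly random clause and emits a uniformly random assignment, bit by bit. It then emits a flag, which equals $1$ with probability
$$\tfrac12\cdot[\text{the assignment falsifies the clause}]+\delta H.$$
After each round it stops with probability $\eta$. It needs to remember only $H$, the clause, the position and one bit, so it has polynomial size.

Suppose that the formula is satisfiable. A satisfying assignment followed by flag $1$ is impossible when $H=0$. When $H=1$, it has probability at least $\delta2^{-n_v}$ in each round. So it occurs before stopping with probability at least $1-\eta2^{n_v}/\delta=1-\varepsilon$, and $L\ge1-\varepsilon$.

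Suppose that the formula is unsatisfiable. Given the assignment, the flag has mean $\theta+\delta H$ for some $\theta\in[1/(2n_c),1/2]$. The relative entropy of one round is at most $\delta^2/(\theta(1-\theta))\le4n_c\delta^2$. Given $H$, the rounds are independent. Their number is independent of them and of $H$, with mean $1/\eta$. Pinsker's inequality gives $L^2\le2n_c\delta^2/\eta=\varepsilon^2$. ∎

## VI. Dependence on the Intruder's Prior

Example 1 shows that knowledge of the initial state can help the intruder forever. We now decide whether its effect on the belief persists. All vectors and matrices in this section are restricted to $X_R$.

**Definition 3 (Stability).** The filter of $G$ is *stable* if, for every $x\in X_R$,
$$\epsilon_k(x):=\sum_{|w|=k}\|e_xM_w\|\,\|\langle e_xM_w\rangle-\langle\pi M_w\rangle\|\longrightarrow0.$$

By convexity, the same convergence then holds with $e_x$ replaced by any prior on $X_R$. So all these priors have the same leakage, and the definition agrees with the usual notion of asymptotic filter stability. For irreducible aperiodic $M$, stability holds exactly when the belief process has a unique invariant law [11]. The next theorem therefore decides Blackwell's unique ergodicity question for any given rational model of this kind.

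**Theorem 5.** *The filter is unstable if and only if there are a state $x\in X_R$ and row vectors $a,b\ge0$ such that*
$$a(x)\ge1,\qquad b(y)=0\ \text{ for all $y$ mergeable with }x,\qquad(a-b)h=0\ \text{ for all }h\in U.\tag{6}$$
*For rational $G$ this is decidable in polynomial time. If the filter is stable, then $\epsilon_k(x)$ tends to $0$ exponentially fast.*

*Proof.* ($\Leftarrow$) By (6), $\|bM_w\|=\|aM_w\|\ge\|e_xM_w\|$ for all $w$, and $bM_w$ vanishes on $\hat{\mathcal E}_x(w)$. Since $\pi\ge\kappa b/\|b\|$, the vector $\pi M_w$ has mass at least $\kappa\|e_xM_w\|/\|b\|$ outside this estimate. The Cauchy–Schwarz inequality gives
$$\epsilon_k(x)\ge\frac\kappa{\|b\|}\sum_{|w|=k}\frac{\|e_xM_w\|^2}{\|\pi M_w\|}\ge\frac\kappa{\|b\|}.$$

($\Rightarrow$) Suppose that $\epsilon_k(x_0)$ does not tend to $0$. Draw $w$ of length $k$ from the initial state $x_0$, and put
$$f=\langle e_{x_0}M_w\rangle,\qquad g=\langle\pi M_w\rangle,\qquad q=\hat{\mathcal E}_{x_0}(w),\qquad b=g|_{X_R\setminus q}.$$
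Part 1 of Theorem 1 with $m=k$ shows that $f-\langle g|_q\rangle\to0$ in mean. Hence
$$(f-g)-(\|b\|f-b)\to0\quad\text{in mean}.\tag{7}$$
In particular, $\mathbb E\|b\|$ stays bounded away from $0$ along a subsequence.

For fixed columns $h,h'$ we have $\|M_wh\wedge M_wh'\|^{1/2}=O(\|\pi M_w\|)$, uniformly in $w$. So Lemma 1 for the backward family gives
$$\sum_{|w|=k}\frac{\|M_wh\wedge M_wh'\|}{\|\pi M_w\|}\to0\tag{8}$$
whenever $h,h'\in U$, and whenever $h,h'$ are the unit columns of mergeable states. Row $x_0$ of $M_wh\wedge M_wh'$, summed against $\pi$, equals
$$\|e_{x_0}M_w\|\,\|\pi M_w\|\,\big((fh)(gh')-(fh')(gh)\big).$$
Thus (8) implies that $(fh)(gh')-(fh')(gh)\to0$ in mean.

Taking $h'=\mathbf 1$ gives $(f-g)h\to0$ for all $h\in U$. Taking the unit columns of mergeable $y,y'$ gives $f(y)b(y')\to0$, because $b(y')=0$ for $y'\in q$ and $f(y')=0$ for $y'\notin q$.

Now take a weak limit point of the laws of $(f,b)$ along the subsequence. Using (7), we find a distribution $f$ and a vector $b\ne0$ such that $(\|b\|f-b)h=0$ for all $h\in U$, and $f(y)b(y')=0$ for all mergeable $y,y'$. Pick $x$ in the support of $f$ and put $a=\|b\|f$. Rescaling $a$ and $b$ together gives (6).

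*Complexity.* Mergeability is reachability in the graph of state pairs. A basis of $U$ is found by closing $\operatorname{span}\{\mathbf 1\}$ under the $M_\sigma$. Then (6) is one linear program for each $x$.

*Rate.* For $a,b\ge0$ we have $\|a\wedge b\|\le2\|a\|\|b\|\,\|\langle a\rangle-\langle b\rangle\|$. The triangle and Cauchy–Schwarz inequalities then give, for the forward family,
$$D_k(e_x\wedge e_y)\le\sqrt{2\epsilon_k(x)}+\sqrt{2\epsilon_k(y)}.$$
If the filter is stable, some $k$ therefore satisfies $D_k(\xi)\le\frac12\|\xi\|^{1/2}$ for all antisymmetric $\xi$. By (3), $D_k(e_x\wedge\pi)$ decays exponentially. Finally, (2) gives $\epsilon_k(x)\le\sqrt{2/\kappa}\,D_k(e_x\wedge\pi)$. ∎

**Example 3.** In Example 1, the two states are not mergeable and $U=\operatorname{span}\{\mathbf 1\}$. So $x=0$, $a=e_0$, $b=e_1$ solves (6), in agreement with the two different leakages found there.

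## VII. Conclusion

We gave instant and trajectory pre-opacity a quantitative meaning for finite stochastic DES that keep producing observations. The intruder's worst-case confidence cannot be approximated, but its long-run leakage can be, in polynomial space. The reason is that an initial segment, a sliding window and the classical observer reproduce the Bayesian belief with exponentially small mean error, whether or not the filter is stable.

Two questions remain open. The exact complexity of approximation lies between NP-hardness and polynomial space. It would also be useful to find classes of systems for which the transition probabilities can be chosen effectively so as to minimize the leakage.
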